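# Second order optimality conditions in vector optimization as first order conditions in polar coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the second order necessary and sufficient conditions of Cambini and Martein for local Pareto optimality over an arbitrary subset of $\mathbb R^n$. The objective is only required to have a second order Taylor expansion at the reference point. After the substitution $x=x_0+tu$, the second order tangent sets become slices of one Bouligand cone and the second order expression becomes an ordinary derivative, so both results reduce to an elementary first order lemma. The sufficient condition is obtained in its sharper form, where only second order directions orthogonal to the critical direction are tested. Primal conditions for finitely many inequality constraints are also derived, the sufficient one with a corrected first order hypothesis.

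**Keywords** Vector optimization, second order tangent sets, optimality conditions, blow-up.

**AMS Math. Subj. Class.** 90C29, 90C46, 49J52.

## 1 Introduction

On an arbitrary feasible set the parabolic second order tangent set may be empty, and by itself it cannot certify optimality. For scalar problems, Penot [7] and Cambini, Martein and Vlach [4] supplemented it with an asymptotic cone. Cambini and Martein carried this approach over to multiobjective problems, and their main result is the pair of conditions in [3, Theorems 3.7 and 3.8]. Jiménez and Novo [5] treated general ordering cones and restricted the sufficient condition to second order directions orthogonal to the critical one. For later developments see [6, 8].

The proofs known to us share one pattern. They form a second order difference quotient along a sequence, distinguish whether it is bounded or unbounded, rescale accordingly, and estimate the Taylor remainder in the chosen scale. This is the argument of [3], and the same dichotomy appears in [6, Proposition 2.2], following [7]. Penot's projective tangent set [7], which is the closest precedent for what follows, already collects both kinds of limits as pairs consisting of a vector and a scalar.

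Our observation is that such pairs form the ordinary tangent cone of a single set, and that the second order expression is the ordinary derivative of a single function. The second order theorems are therefore first order statements in new coordinates. One Taylor expansion suffices, and the dichotomy, the rescalings and their remainder estimates are no longer needed.

The substitution itself is the classical blow-up, used for instance in bifurcation theory [2]. A related lifted set is used for curve selection in [10]. We have not found the blow-up applied to these optimality conditions. The conditions themselves are not new; the contribution is their proof.

Section 2 proves the first order lemma and Section 3 the two main theorems. Section 4 applies the same coordinates to unconstrained and inequality constrained problems. The multiplier rules of [3, Section 6] are not considered, and the only outside result we use, beyond elementary calculus, is the closedness of finitely generated cones in Section 4.

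## 2 Preliminaries

We use the following notation.

- For $a\in\mathbb R^l$, $a\ge0$ means $a\in\mathbb R^l_+$, and $a>0$ means $a\in\operatorname{int}\mathbb R^l_+$.
- $\Phi_J$ consists of the components of a vector function $\Phi$ with index in $J$.
- The Bouligand tangent cone to $M\subseteq\mathbb R^N$ at a point $y_0$, which need not belong to $M$, is
$$M'(y_0)=\{v:\ \exists\, y_j\in M,\ \exists\,\beta_j\to+\infty,\ \ \beta_j(y_j-y_0)\to v\}.$$
These conditions force $y_j\to y_0$.

Let $X\subseteq\mathbb R^n$ be open, let $F:X\to\mathbb R^s$, and let $x_0\in S\subseteq X$. We study the problem
$$P:\quad \max F(x),\quad x\in S.$$
Our only assumption on $F$ is that
$$F(x_0+h)=F(x_0)+F'(x_0)h+\tfrac12F''(x_0)(h,h)+o(\|h\|^2),\tag{2.1}$$
with $F'(x_0)$ linear and $F''(x_0)$ bilinear. This holds in particular for the $C^2$ functions of [3].

The point $x_0$ is a *local Pareto point* if no $x\in S$ near $x_0$ satisfies $F(x)\ge F(x_0)$ and $F(x)\ne F(x_0)$. It is a *strict* local Pareto point if no $x\in S\setminus\{x_0\}$ near $x_0$ satisfies $F(x)\ge F(x_0)$.

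As in [3], the critical directions and their active indices are
$$D(x_0)=\{d\in S'(x_0)\setminus\{0\}:\ F'(x_0)d\ge0,\ F'(x_0)d\not>0\},\qquad I_d=\{i:\ F_i'(x_0)d=0\}.$$
For $k\ge0$, the second order tangent set $T''_k(S,x_0,d)$ of [4] consists of the vectors $w$ for which there are $x_j\in S$ and $\alpha_j,\beta_j\to+\infty$ with
$$\beta_j[\alpha_j(x_j-x_0)-d]\to w,\qquad \beta_j/\alpha_j\to k.\tag{2.2}$$
The further requirements $\alpha_j(x_j-x_0)\to d$ and $x_j\to x_0$ listed in [3] follow from (2.2).

We need one standard first order fact.

**Lemma 2.1** *Let $M\subseteq\mathbb R^N$, and let $\Phi$ be a vector function differentiable at $y_0$, with $\Phi(y_0)\ge0$ and $J=\{i:\Phi_i(y_0)=0\}\neq\emptyset$.*

*i) If $\Phi_J'(y_0)v>0$ for some $v\in M'(y_0)$, then $\Phi>0$ along some sequence in $M$ tending to $y_0$.*

*ii) If $\Phi\ge0$ along some sequence in $M\setminus\{y_0\}$ tending to $y_0$, then $\Phi_J'(y_0)v\ge0$ for some nonzero $v\in M'(y_0)$.*

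**Proof** If $\beta_j\to+\infty$ and $\beta_j(y_j-y_0)\to v$, differentiability gives
$$\beta_j\Phi_J(y_j)\to\Phi_J'(y_0)v.$$
For i), take sequences defining $v$. The components of $\Phi(y_j)$ in $J$ are eventually positive by this limit, and the others by continuity. For ii), take the given sequence $y_j$, put $\beta_j=1/\|y_j-y_0\|$, and pass to a subsequence along which the unit vectors $\beta_j(y_j-y_0)$ converge. □

## 3 Second order optimality conditions: a reduction to first order

Substitute $x=x_0+tu$ and define
$$\tilde S=\{(u,t):\ t>0,\ x_0+tu\in S\},\qquad
\tilde F(u,t)=\begin{cases}\dfrac{F(x_0+tu)-F(x_0)}{t},&t\ne0,\\[2mm] F'(x_0)u,&t=0.\end{cases}$$
On $\tilde S$, each component of $\tilde F$ has the sign of the corresponding component of $F(x)-F(x_0)$. Moreover, $d\in S'(x_0)$ means exactly that $(d,0)$ lies in the closure of $\tilde S$, and $I_d$ indexes the components of $\tilde F$ that vanish at $(d,0)$. The second order objects translate just as directly.

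**Lemma 3.1** *Let $d\in\mathbb R^n$.*

*i) $(w,k)\in\tilde S'(d,0)$ if and only if $k\ge0$ and $w\in T''_k(S,x_0,d)$.*

*ii) $\tilde F$ is differentiable at $(d,0)$, with $\tilde F'(d,0)(w,k)=F'(x_0)w+\frac k2F''(x_0)(d,d)$.*

**Proof** i) With $t_j=1/\alpha_j$ and $u_j=\alpha_j(x_j-x_0)$, condition (2.2) reads $\beta_j[(u_j,t_j)-(d,0)]\to(w,k)$.

ii) Put $h=tu$ in (2.1) and divide by $t$. As $(u,t)\to(d,0)$ we have $F''(x_0)(u,u)\to F''(x_0)(d,d)$, so
$$\tilde F(u,t)=F'(x_0)u+\tfrac t2F''(x_0)(d,d)+o(t),\tag{3.1}$$
with zero remainder when $t=0$. This is a linear function of $(u,t)$ plus $o(t)$. □

The necessary condition [3, Theorem 3.7] now comes from part i) of Lemma 2.1.

**Theorem 3.1** *Assume (2.1), and let $x_0$ be a local Pareto point for $P$. Then:*

*i) $F'(x_0)d\not>0$ for all $d\in S'(x_0)$;*

*ii) $F'_{I_d}(x_0)w+F''_{I_d}(x_0)(d,d)\not>0$ for all $d\in D(x_0)$ and $w\in T''_2(S,x_0,d)$;*

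*iii) $F'_{I_d}(x_0)z\not>0$ for all $d\in D(x_0)$ and $z\in T''_0(S,x_0,d)$.*

**Proof** If one of the conditions fails at $d$, then $\tilde F>0$ along a sequence $(u_j,t_j)\in\tilde S$ tending to $(d,0)$. For i) this follows from the continuity of $\tilde F$ at $(d,0)$. For ii) and iii) it follows from Lemma 3.1 and Lemma 2.1 i), with $v=(w,2)$ or $v=(z,0)$. The feasible points $x_j=x_0+t_ju_j$ then tend to $x_0$ and satisfy $F(x_j)>F(x_0)$, a contradiction. □

The sufficient condition comes from part ii) of the same lemma.

**Theorem 3.2** *Assume (2.1), and suppose that:*

*i) $F'(x_0)d\not>0$ for all $d\in S'(x_0)$;*

*ii) $F'_{I_d}(x_0)w+F''_{I_d}(x_0)(d,d)\not\ge0$ for all $d\in D(x_0)$ and $w\in T''_2(S,x_0,d)$ with $w\perp d$;*

*iii) $F'_{I_d}(x_0)z\not\ge0$ for all $d\in D(x_0)$ and nonzero $z\in T''_0(S,x_0,d)$ with $z\perp d$.*

*Then $x_0$ is a strict local Pareto point for $P$.*

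**Proof** Otherwise there are feasible points $x_0+t_ju_j$, with $t_j\to0^+$ and $\|u_j\|=1$, such that $\tilde F(u_j,t_j)\ge0$. Passing to a subsequence, let $u_j\to d$. Then $d\in S'(x_0)$ and, by continuity, $F'(x_0)d\ge0$. Hence $d\in D(x_0)$ by i).

Apply Lemma 2.1 ii) to $\tilde F$ and $M=\{(u,t)\in\tilde S:\|u\|=1\}$ at $(d,0)$. By Lemma 3.1, we obtain $(w,k)\ne0$ in $M'(d,0)$ with $k\ge 0$ and
$$w\in T''_k(S,x_0,d),\qquad F'_{I_d}(x_0)w+\tfrac k2F''_{I_d}(x_0)(d,d)\ge0.$$
Since $w$ is tangent to the unit sphere at $d$, we have $w\perp d$. Since $M'(d,0)$ is a cone, we may take $k\in\{2,0\}$. This contradicts ii) or iii). □

**Remark 3.1** Theorem 3.8 of [3] imposes ii) and iii) on all $w\in T_2''$ and all $z\in T_0''$, so it follows from Theorem 3.2. A restriction on $z$ is in fact indispensable: for $d\in D(x_0)$, both $0$ and $d$ belong to $T_0''(S,x_0,d)$, and $F'_{I_d}(x_0)$ annihilates them. Read literally, the hypotheses in [3] can thus hold only when $D(x_0)=\emptyset$. (That $0\in T_0''$ is also noted in [6].)

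To check the two memberships, take $(u_j,t_j)\in\tilde S$ tending to $(d,0)$ and put $\beta_j=\|(u_j-d,t_j)\|^{-1/2}$. These sequences give the tangent vector $(0,0)$. With $\lambda_j=1+1/\beta_j$, the points $(\lambda_ju_j,t_j/\lambda_j)\in\tilde S$ and the same $\beta_j$ give the tangent vector $(d,0)$.

The restricted hypotheses can hold in the presence of critical directions.

**Example 3.1** Let $F(x)=(x_1^2-x_2,\ x_1)$, $S=\{x\in\mathbb R^2:x_2\ge|x_1|^{3/2}\}$ and $x_0=0$. Here $S'(0)=\{d:d_2\ge0\}$, so i) holds. The critical directions are $d=(d_1,0)$ with $d_1>0$, and $I_d=\{1\}$.

Near $(d,0)$, the points of $\tilde S$ satisfy $u_2\ge0$ and $t\le Cu_2^2$ for some constant $C$. Every tangent vector $(w,k)$ therefore has $k=0$ and $w_2\ge0$. So $T_2''$ is empty, and each $z$ in iii) has $F_1'(0)z=-z_2<0$. Theorem 3.2 applies.

**Remark 3.2** Because only (2.1) was used, Theorem 3.2 also yields quadratic growth. Under its hypotheses there is $c>0$ such that
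$$\min_i\,[F_i(x)-F_i(x_0)]\le-c\|x-x_0\|^2\quad\text{for all }x\in S\text{ near }x_0.$$
Otherwise there are distinct $x_j\in S\setminus\{x_0\}$ tending to $x_0$ with $F_i(x_j)+\|x_j-x_0\|^2/j>F_i(x_0)$ for all $i$. Raise each component of $F$ by $\|x_j-x_0\|^2/j$ at $x_j$, and leave $F$ unchanged elsewhere. This preserves (2.1) and the hypotheses of the theorem, but violates its conclusion.

## 4 Optimality conditions for unconstrained and constrained problems

Now let $S=\{x\in X:G(x)\ge0\}$, where $G:X\to\mathbb R^m$ also has an expansion (2.1). As in [3], we assume $G(x_0)=0$. The case $m=0$ is the unconstrained problem. Set
$$H=(F,G),\qquad K_d=\{i:\ H_i'(x_0)d=0\},$$
and form $\tilde H$ in the same way as $\tilde F$. The next two results are vector versions of conditions due to Ben-Tal [1].

**Theorem 4.1** *If $x_0$ is a local Pareto point, then:*

*i) $H'(x_0)d\not>0$ for all $d\in\mathbb R^n$;*

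*ii) $H'_{K_d}(x_0)w+H''_{K_d}(x_0)(d,d)\not>0$ for all $w\in\mathbb R^n$ and all $d\ne0$ with $H'(x_0)d\ge0$.*

**Proof** No $x\in X$ near $x_0$ has $H(x)>H(x_0)$, since such a point would be feasible and better than $x_0$. This is all the optimality that the proof of Theorem 3.1 uses. Its conclusions therefore hold for $H$ on the open set $X$, whose first and second order tangent sets are all $\mathbb R^n$. □

Every $d\in D(x_0)$ satisfies $H'(x_0)d\ge0$, because $\tilde G\ge0$ on $\tilde S$. So Theorem 4.1 contains [3, Theorems 4.3 and 5.5].

**Theorem 4.2** *Suppose that:*

*i) $F'(x_0)d\not>0$ for all $d\in S'(x_0)$;*

*ii) $H'_{K_d}(x_0)w+H''_{K_d}(x_0)(d,d)\not\ge0$ for all $w\in\mathbb R^n$ and all $d\in D(x_0)$.*

*Then $x_0$ is a strict local Pareto point.*

**Proof** Otherwise the first paragraph of the proof of Theorem 3.2 gives $d\in D(x_0)$ and $(u_j,t_j)\in\tilde S$ tending to $(d,0)$ with $\tilde F(u_j,t_j)\ge0$. By feasibility, $\tilde H(u_j,t_j)\ge0$. Applying (3.1) to $H$, we get
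$$0\le\frac2{t_j}\tilde H_{K_d}(u_j,t_j)=H'_{K_d}(x_0)\frac{2u_j}{t_j}+H''_{K_d}(x_0)(d,d)+o(1).$$
Thus $H''_{K_d}(x_0)(d,d)$ lies in the closure of the cone $\mathbb R_+^{|K_d|}-H'_{K_d}(x_0)\mathbb R^n$. A finitely generated convex cone is closed [9, Theorem 19.1], so this vector lies in the cone itself, contrary to ii). □

**Remark 4.1** For $m=0$, Theorem 4.2 gives [3, Theorem 4.4]. For $m>0$ it is [3, Theorem 5.6] with a stronger first hypothesis. That theorem assumes only $H'(x_0)d\not>0$ for all $d$, which is not enough. For $F(x)=x$, $G(x)=x^3$ and $x_0=0$, we have $H'(0)d=(d,0)$ and $D(0)=\emptyset$, yet $0$ is not a local maximum on $S=[0,\infty)$. The stronger hypothesis excludes no local Pareto point, by Theorem 3.1 i).
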